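# How Much Can Be Learned While Searching by Reservation Prices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adam showed that a searcher who learns about several alternatives can follow Weitzman's reservation price rule, provided that reservation prices fall. This paper asks how much Bayesian learning is compatible with the rule in undiscounted search with recall. Suppose that draws are unlimited and that the candidate offer densities are positive on a common interval and locally equicontinuous. Then, whatever the prior, the rule is optimal for all outside options and all small search costs if and only if an upper tail of the offer distribution is known in advance. At those costs reservation prices never move. When the rule is optimal at all costs, I also obtain a sharp bound on the searcher's uncertainty for offers with full support on a finite grid, and a bound for finitely many draws from 1-Lipschitz densities on the unit interval. Equicontinuity cannot be weakened to continuity: I construct a nondegenerate prior on continuous, nearly uniform densities under which the rule is optimal at every cost.

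JEL-Class. No.: D81, D83

Keywords: Optimal Search, Bayesian Learning, Reservation Prices, Myopic Policies

## 1 Introduction

Since Rothschild [14], economists have looked for conditions under which search remains simple when the searcher must learn the distribution of offers. Adam [1] gave such a condition for several independent alternatives. If reservation prices fall as offers are rejected, it is optimal to apply Weitzman's [16] rule to current beliefs and to ignore how these beliefs may change. This paper shows that, for smooth Bayesian models, no better condition can make the rule optimal throughout the range of small search costs, unless there is nothing relevant to learn.

To see what is at stake, consider a worker who holds a job and samples wages in an unfamiliar sector. An offer just below her wage is bad news, since it is one more failure to improve. It is also good news, since a sector that pays almost enough may well pay slightly more. Her reservation price falls only if the bad news prevails. Under a Dirichlet prior it always does, because an offer carries no good news about neighboring wages. The question is whether it can always prevail for a worker who believes that neighboring wages are about equally likely.

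I find that it cannot. Throughout, search is undiscounted and the rule is required to be optimal for every outside option.

1. Suppose that draws are unlimited and that the candidate densities are positive on a common interval and locally equicontinuous. The rule is optimal at all small costs exactly when an upper tail of the offer distribution is known (Theorem 1). The prior may be parametric or nonparametric.
2. Suppose instead that the candidates have full support on a finite grid. With unlimited draws, optimality at all costs bounds the searcher's uncertainty by the drops in probability that she considers possible between adjacent offers. The bound is attained at every level of uncertainty (Theorem 2).
3. With only $M$ draws and 1-Lipschitz densities on $[0,1]$, optimality at all costs means that the density is known in advance up to an expected $L^1$ error of $O((\log\log M/\log M)^{1/3})$ (Theorem 3).
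4. There is a prior on continuous, nearly uniform densities under which the rule is optimal at all costs and reservation prices fall strictly (Theorem 4). These densities have no common modulus of continuity.

The results matter for two reasons. First, empirical models of search with learning have relied on Dirichlet priors (Koulayev [11], De los Santos, Hortaçsu and Wildenbeest [6]). Theorem 1 shows that with unlimited draws the exactness of the rule cannot be kept while smoothing such a prior: normal noise of any variance destroys it. Second, the class of learning rules covered by [1] is smaller than it appears. Of the four examples in the working paper, the two with continuous predictive distributions do not in general satisfy its assumption, as I show in Section 3.

Sufficient conditions for myopic stopping are due to Rosenfield and Shapiro [13] and Bikhchandani and Sharma [4]. The negative results I know of concern particular families. Rosenfield and Shapiro note that their condition fails for a normal distribution with unknown mean, and Baucells and Zorc [2] solve the normal model with unknown mean and variance by a different rule. The closest work is by Lehrer and Li [12]. For two candidate distributions and fully observed offers, they show that monotonicity of the one-step gain requires single crossing together with an endpoint restriction on the crossing point.

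With many candidates, the good news from an offer can be offset by bad news about any other part of the distribution, so comparing candidates in pairs is not enough. Theorem 4 shows that such offsetting can succeed, and Theorem 1 shows that under equicontinuity it never does. Choi [5] studies the complementary question of which payoff functions admit index rules.

Section 2 sets up the model. Section 3 identifies the exact condition for optimality of the rule. Section 4 contains the main results, and Section 5 shows that their assumptions are needed. Section 6 concludes. Proofs are in the appendix.

## 2 The Model

I use the Bayesian, undiscounted case of the model in [1]. There are finitely many independent alternatives. An alternative consists of $M\le\infty$ boxes, each costing $c>0$ to open. Its offers $X_1,X_2,\dots$ are independent draws from an unknown distribution $\mu$, which is itself drawn from a prior with $E X_1^2<\infty$. I call the possible values of $\mu$ *candidates*. Costs, priors and numbers of boxes may differ across alternatives.

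The searcher opens boxes one at a time. On stopping she receives the largest of the observed offers and an outside option $x^o$. She maximizes the expectation of this reward less her costs.

For one alternative, let $B_n=\max_{k\le n}X_k$, with $B_0=-\infty$, and put

$$G(y)=\int (x-y)^+\,d\mu(x),\qquad g_n(y)=E[G(y)\mid X_1,\dots,X_n].$$

The reservation price $R_n$ is the unique solution of $g_n(R_n)=c$. Thus $R_n\le y$ if and only if $g_n(y)\le c$.

The *reservation price rule* opens a box with the highest current reservation price if that price exceeds the best reward in hand, and stops otherwise. Adam's Theorem 1 states that the rule is optimal if every alternative satisfies

$$R_{n+1}\le\max\{R_n,X_{n+1}\}.\tag{A1}$$

Any extension of that theorem must at least cover a single alternative facing an outside option. This motivates the following definition.

**Definition.** The rule *works at cost $c$* for an alternative if it is optimal, for every $x^o$, in the problem consisting of that alternative alone.

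Optimality is required only from the start of search. Nothing is asked of the rule at histories that it does not reach.

## 3 Benchmark: When the Rule Is Optimal

I begin with two learning rules that are listed in [1, Section 4.2] as satisfying (A1).

**Example 1.** *Rule (iv) has exponential offers with unknown origin and a log-concave prior. Take the offer density $e^{x-\theta}$ on $x\le\theta$ and the prior density $e^{-\theta}$ on $\theta\ge0$. Integration gives*

$$g_0(y)=\tfrac12e^{-y}\quad(y\ge0),\qquad g_1(y)=\tfrac16e^{-2(y-X_1)}\quad(y\ge X_1\ge 0).$$

*For $c=e^{-3}/2$ we have $R_0=3$. After a nonnegative first offer, $R_1=X_1+(3-\log 3)/2\approx X_1+0.95$. Every first offer between $2.05$ and $3$ therefore violates (A1).*

*With $x^o=3$ the rule stops at once. The first box has expected net gain zero, and after such an offer the second has a positive one. Stopping is therefore suboptimal.*

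**Example 2.** *Rule (iii), which is not Bayesian, spreads equal mass uniformly over each gap between observations. On $[0,1]$ with $c=1/200$ it gives $R_0=0.9$. After the offer $0.8$ it gives $1.25(1-R_1)^2=c$, so $R_1\approx0.937$. Again (A1) fails.*

To go beyond examples we need a condition that is necessary as well as sufficient. Consider the following two conditions, each required almost surely for all $n$ with $n+2\le M$:

$$R_{n+1}\le\max\{R_n,B_{n+1}\},\tag{A1$'$}$$

$$g_{n+1}(y)\le g_n(y)\quad\text{on the event }\{B_{n+1}\le y\}.\tag{FG$_y$}$$

The first is weaker than (A1). The second says that the gain over $y$ falls as long as no offer has beaten $y$.

**Proposition 1.**

*(a) If every alternative satisfies (A1′) at its cost, the rule is optimal.*

*(b) If (FG$_y$) holds for all $y$, then (A1′) holds at every cost.*

*(c) If the rule works at every cost below $c_0$, then (FG$_y$) holds whenever $g_0(y)<c_0$.*

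Part (a) is a mild variant of Adam's theorem. Part (c) is the converse that I need. It makes the results below statements about the rule itself, whatever sufficient condition is used to justify it.

## 4 Limits to Learning

### 4.1 Learning Rules

The main theorem concerns searchers who rule out sudden drops in the density.

**Assumption S.** There is an open interval, possibly unbounded, such that every candidate has a density $f$ that is positive on it and zero elsewhere. For each compact subinterval $J$ there is a nondecreasing function $\omega$ with $\omega(0+)=0$, common to all candidates, such that

$$f(x')\ge f(x)-\omega(x'-x)\qquad\text{for all }x<x'\text{ in }J.$$

This is a one-sided form of local equicontinuity. It holds for every prior on each of the following families.

i. Location families with a positive, uniformly continuous density, such as the normal, logistic and Gumbel.

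ii. Families $f(x\mid\theta)$ that are positive on a common interval and jointly continuous, with $\theta$ in a compact set.

iii. Laws of $Z+\xi$, where the law of $Z$ is entirely unknown and $\xi$ is independent noise with a known, positive, uniformly continuous density.

### 4.2 Results

**Theorem 1.** *Let $M=\infty$ and let Assumption S hold. Fix $c_0>0$ and let $z$ be the initial reservation price at cost $c_0$. The rule works at every cost below $c_0$ if and only if the restriction of $\mu$ to $(z,\infty)$ is almost surely equal to a nonrandom measure. In that case $R_n=R_0$ almost surely, for all $n$ and all $c<c_0$. In particular, the rule works at every cost if and only if the prior is a point mass.*

Under these assumptions, reservation prices that satisfy (A1) at all small costs are constant at those costs. Adam's rule is then Weitzman's rule without learning.

**Corollary.** *Let $M=\infty$ and let offers be $Z+\xi$, where $\xi$ is independent normal noise with a known positive variance. For every nondegenerate prior on the law of $Z$ with $EZ^2<\infty$, there are arbitrarily small costs at which the rule does not work.*

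Indeed, the offer densities are real analytic. A known upper tail therefore determines $\mu$, and $\mu$ determines the law of $Z$.

The next theorem measures the trade-off between learning and smoothness. Let offers take values $a_1<\dots<a_N$, where $N\ge2$, with unknown probabilities $p_1,\dots,p_N$. Put $p_{N+1}=0$ and

$$P_j=\operatorname{ess\,sup}p_j,\qquad D_j=\operatorname{ess\,sup}\,(p_j-p_{j+1}),\qquad U=\sum_{j=1}^NP_j-1 .$$

The number $U\in[0,N-1]$ measures uncertainty. It vanishes only if $\mu$ is known, and it bounds the total variation distance between any two distributions in the support of the prior.

**Theorem 2.** *Let $M=\infty$ and let all $p_j$ be positive almost surely. If the rule works at every cost, then*

$$U\le\sum_{j=1}^N D_j-P_1.\tag{1}$$

*The bound is sharp. Let $q$ be a probability vector, let $0<\varepsilon\le1$, and let $p=(1-\varepsilon)q+\varepsilon Z$ with $Z$ uniform on the simplex. This prior satisfies (A1) at every cost, and both sides of (1) equal $(N-1)\varepsilon$.*

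If adjacent probabilities never differ by more than $\delta$, then (1) gives $U\le2(N-1)\delta$. Suppose, for instance, that offers come from $\Lambda$-Lipschitz densities on $[0,1]$ and are rounded to $N$ equal cells. Then $U\le2\Lambda/N$, so what can be learned is at most of the order of the unit in which offers are quoted.

With finitely many boxes a bound remains, and it is uniform over priors.

**Theorem 3.** *Let $3\le M<\infty$, and let every candidate have a 1-Lipschitz density $f$ on $[0,1]$. If the rule works at every cost, then*

$$E\int_0^1|f(x)-Ef(x)|\,dx\le K\Big(\frac{\log\log M}{\log M}\Big)^{1/3},$$

*where $K$ is an absolute constant.*

### 4.3 Why Learning Must Vanish

The following informal account may help in reading the proofs.

Fix a level $x$ and consider histories of offers below $x$. Adding such offers lowers the gain over every $y\ge x$. Gains are bounded below, so some history brings them close to their floor. After that history, no further evidence from below $x$ can move them much. Since the predictive density is the second derivative of the gain, that evidence cannot move the predictive distribution above $x$ much either.

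We may now choose the further evidence as we like. Many offers at $x$ persuade the searcher that the density at $x$ is as large as her prior allows. By Assumption S, she then thinks it nearly as large just above $x$. She must therefore believe this after *any* further evidence from below $x$.

Now apply the observation at successive levels. Among the candidates with the most mass below a starting point, one has nearly maximal density just above it. Among those, one has nearly maximal density a little further on, and so forth. We arrive at one candidate that is nearly maximal everywhere. Since every candidate has total mass one, there is no room for uncertainty.

## 5 Limitations and Extensions

Both parts of Assumption S are needed. Without a common support, learning can end after one draw.

**Example 3.** *Let $\theta\in\{1,2,\dots\}$ have probability $2^{-\theta}$, and let offers have a smooth density supported on $[\theta,\theta+2^{-\theta-2}]$. The first offer reveals $\theta$. For $y$ in that interval, $g_1(y)\le2^{-\theta-2}\le g_0(y)$, and above it $g_1(y)=0$. Hence (FG$_y$) holds for all $y$. Only finitely many supports meet any compact interval, so the densities are locally equicontinuous.*

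It is harder to see that the modulus $\omega$ must be common to all candidates. In the next result no offer rules out any candidate, and every density is continuous.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a prior whose candidates have continuous densities on $(0,1)$ with values in $[1-\varepsilon,1+\varepsilon]$, such that*

$$g_{n+1}(y)<g_n(y)\qquad\text{whenever }B_{n+1}\le y<1.$$

*The prior therefore satisfies (A1′) at every cost and for any number of boxes, and $R_{n+1}<R_n$ whenever $B_{n+1}\le R_n$.*

The construction divides $(0,1)$ into small cells and places an independent random bump in each. A bump can fall away arbitrarily steeply at any point. An offer is then only slightly good news about its own cell, and this is outweighed by bad news about the many cells above it. By Proposition 1, the rule is optimal for any finite collection of independent alternatives of this kind.

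The negative results have limits of their own. They require optimality over a range of costs and do not exclude it at a single cost. They concern exact optimality and do not bound the payoff that the rule loses. I also do not know whether the rate in Theorem 3 is sharp.

## 6 Conclusions

For a Bayesian searcher who does not discount, the reservation price rule is optimal at all costs and outside options exactly when rejected offers never raise the gain from search. With unlimited draws and positive, locally equicontinuous densities, this leaves nothing to learn. Learning becomes possible when the searcher allows for abrupt drops in the likelihood of offers, and on a grid its extent is sharply bounded by the size of these drops. The corresponding question for a fixed positive discount rate remains open.

## 7 Appendix

**Proof of Proposition 1.** (a) The argument adapts the accounting method of Weber [15] and Kleinberg, Waggoner and Weyl [10].

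Draw all offers in advance. Let $Y$ be the final reward and $C$ the total cost of a strategy. Then $Y-x^o\le\Xi+C/2$, where $\Xi$ is the sum of $(X_n-x^o-nc/2)^+$ over all boxes of all alternatives. Finite second moments give $E\Xi<\infty$. Strategies with $EC=\infty$ thus have value $-\infty$ and can be ignored.

For each alternative put $\underline R_n=\min_{k\le n}R_k$. Iterating (A1′) gives

$$R_n\le\max\{\underline R_n,B_n\}\qquad(n<M).\tag{2}$$

Give its $n$-th box the charge $\chi_n=(X_n-\max\{\underline R_{n-1},B_{n-1}\})^+$ and the effective value $e_n=\min\{X_n,\underline R_{n-1}\}$. By (2), the expected charge given the past is at most $c$.

We also have $B_n-\sum_{k\le n}\chi_k\le\max_{k\le n}e_k$, by induction. If $X_n\le B_{n-1}$, the left side does not change. Otherwise $B_n-\chi_n\le\max\{e_n,B_{n-1}\}$.

Let $V$ be the supremum of $x^o$ and the effective values of all boxes, opened or not. It follows that every strategy has value at most $EV$.

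Now consider the rule. When it opens the $n$-th box of an alternative, $R_{n-1}>B_{n-1}$, so (2) gives $R_{n-1}=\underline R_{n-1}$. The expected charge is then exactly $c$. If the realized charge is positive, then $X_n>R_{n-1}$, and by (A1′) the rule stops with $X_n$. Total charges are therefore at most $Y-x^o$. Applying this to finite truncations of the rule gives $EC\le2E\Xi$, so the rule stops almost surely.

At stopping, the reward less charges equals $R_{n-1}$ if the last charge was positive, and $Y$ otherwise. In both cases it is at least $x^o$, at least the effective value of every opened box, and at least the current $\underline R$ of every alternative with boxes left. It is therefore at least $V$, and the rule attains $EV$.

(b) By continuity in $y$, the conditions (FG$_y$) hold for all $y$ simultaneously, almost surely. At $y=\max\{R_n,B_{n+1}\}$ they give $g_{n+1}(y)\le g_n(y)\le c$, so $R_{n+1}\le y$.

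(c) Fix $y$ with $g_0(y)<c_0$. Write $g_k$ for $g_k(y)$ and set $g_{-1}=c_0$. Suppose (FG$_y$) fails, and let $n$ be the first index at which it does. Then $g_0\ge\dots\ge g_n$ on $\{B_n\le y\}$. Hence for some $m\le n$ the event

$$\mathcal E=\{B_{n+1}\le y,\quad g_{m-1}>g_m=\dots=g_n<g_{n+1}\}$$

has positive probability. Let $\eta=E[(g_{n+1}-g_m)1_{\mathcal E}\mid X_1,\dots,X_m]$. There is a rational $c\in(0,c_0)$ such that, with positive probability,

$$B_m\le y,\qquad g_m<c<\min\{g_{m-1},\ g_m+\eta/(n+2)\}.$$

With this cost and $x^o=y$, the rule stops after exactly $m$ boxes on that event. Change it there as follows. For $k=m,\dots,n+1$, keep opening box $k+1$ as long as $B_k\le y$ and $g_k\ge g_m$.

Each such box has conditional expected net gain $g_k-c\ge g_m-c$, and box $n+2$ is opened on $\mathcal E$. The conditional expected improvement is at least $\eta-(n+2)(c-g_m)>0$. So the rule does not work at cost $c$. ∎

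The next two lemmas assume that $M=\infty$ and that all candidates have the same null sets.

An *$x$-likelihood* is a function $L(\mu)=\mu^{\otimes n}(A)$, where $A\subseteq(-\infty,x]^n$ is a Borel set and $EL>0$. The constant $1$ is included. Such a function lies in $(0,1]$ almost surely, and products of $x$-likelihoods are $x$-likelihoods. Write $E_LZ=E[ZL]/EL$ and $\mu(\varphi)=\int\varphi\,d\mu$.

I use the familiar fact that repeated evidence concentrates beliefs near the maximizers of its likelihood (compare Berk [3]). Precisely, let $L_0$ and $L$ be likelihoods. Suppose that $L\le t$ on an event $\mathcal A$ and that $\Pr(L>t')>0$ for some $t'>t\ge0$. Then

$$E_{L_0L^r}1_{\mathcal A}\le\frac{(t/t')^r}{E[L_01_{\{L>t'\}}]}\longrightarrow0\qquad(r\to\infty).\tag{3}$$

**Lemma 1.** *Suppose (FG$_y$) holds for all $y\ge x$. Let $\varphi$ be continuous, piecewise linear with finitely many pieces, and zero on $(-\infty,x]$. For every $\varepsilon>0$ there is an $x$-likelihood $L_0$ such that*

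$$|E_{L_0L}\,\mu(\varphi)-E_{L_0L'}\,\mu(\varphi)|\le\varepsilon\qquad\text{for all $x$-likelihoods }L,L'.$$

**Proof.** Fix $y\ge x$ and $\delta>0$. Let $\gamma(y)\ge0$ be the infimum over $n$ of the essential infimum of $g_n(y)$ on $\{B_n\le x\}$. For some $n$ the event $\{B_n\le x,\ g_n(y)\le\gamma(y)+\delta\}$ has positive probability. Let $L_y$ be its likelihood.

If this event occurs and the next $k$ offers are at most $x$, then almost surely $\gamma(y)\le g_{n+k}(y)\le g_n(y)\le\gamma(y)+\delta$. Averaging gives

$$\gamma(y)\le E_{L_yL}\,G(y)\le\gamma(y)+\delta\qquad\text{for every $x$-likelihood }L.$$

Now write $\mu(\varphi)=\sum_ib_iG(y_i)$ with finitely many $y_i\ge x$. Choose $\delta$ with $\delta\sum_i|b_i|\le\varepsilon$ and take $L_0=\prod_iL_{y_i}$. ∎

**Lemma 2.** *Let $x_0<\dots<x_k$, and suppose (FG$_y$) holds for all $y\ge x_0$. Let $\pi_0=\mu((-\infty,x_0])$ and $\pi_j=\mu((x_{j-1},x_j])$ be positive almost surely, and put $\Pi_j=\operatorname{ess\,sup}\pi_j$. Suppose that for each $0\le j<k$ there are constants $\alpha_j\ge0$ and $d_j$, and a function $\varphi_j$ as in Lemma 1 with $x=x_j$, such that*

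$$\alpha_j\pi_j-d_j\le\mu(\varphi_j)\le\pi_{j+1}\qquad\text{almost surely.}$$

*Then $\Pi_0+\sum_{j<k}(\alpha_j\Pi_j-d_j)\le1$.*

**Proof.** Let $\mathcal K$ be the support of the law of $\pi=(\pi_0,\dots,\pi_k)$. It is compact, so it has a lexicographically largest point $\pi^*$. Clearly $\pi_0^*=\Pi_0$ and $\sum_j\pi_j^*\le1$. It suffices to show that

$$\pi^*_{j+1}\ge\alpha_j\Pi_j-d_j\qquad(0\le j<k).\tag{4}$$

Fix $j$ and $\varepsilon>0$. Let $\mathcal K_i$ be the set of points of $\mathcal K$ that agree with $\pi^*$ in coordinates $0,\dots,i$, with $\mathcal K_{-1}=\mathcal K$. The compact set $\mathcal W=\{\pi\in\mathcal K:\pi_{j+1}\ge\pi_{j+1}^*+\varepsilon\}$ is disjoint from $\mathcal K_j$.

I construct, for $i=j+1,j,\dots,0$, a monomial $Q_i$ in $\pi_i,\dots,\pi_j$ such that

$$Q_i(\pi^*)>0\qquad\text{and}\qquad Q_i<Q_i(\pi^*)\ \text{ on }\mathcal K_{i-1}\cap\mathcal W.$$

Start with $Q_{j+1}=1$. Given $Q_{i+1}$, consider the compact set

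$$\mathcal D=\{\pi\in\mathcal K_{i-1}\cap\mathcal W:\ Q_{i+1}(\pi)\ge Q_{i+1}(\pi^*)\}.$$

If it is empty, put $Q_i=Q_{i+1}$. Otherwise note that it is disjoint from $\mathcal K_i$, so $\max_{\mathcal D}\pi_i<\pi_i^*$. Put $Q_i=\pi_i^wQ_{i+1}$ for a large integer $w$. The required inequality holds on $\mathcal D$ by the choice of $w$. It holds on the rest of $\mathcal K_{i-1}\cap\mathcal W$ because $\pi_i\le\pi_i^*$ there.

Both $Q_0$ and $\pi_j$ are $x_j$-likelihoods. Take $L_0$ from Lemma 1 for $\varphi_j$ and $\varepsilon$. By compactness and (3), the probability of $\mathcal W$ under $E_{L_0Q_0^r}$ tends to zero. Therefore

$$\limsup_{r\to\infty} E_{L_0Q_0^r}\,\mu(\varphi_j)\le\pi_{j+1}^*+\varepsilon.$$

Also by (3), $E_{L_0\pi_j^r}\pi_j\to\Pi_j$, so

$$\liminf_{r\to\infty} E_{L_0\pi_j^r}\,\mu(\varphi_j)\ge\alpha_j\Pi_j-d_j.$$

By Lemma 1 the two sequences differ by at most $\varepsilon$. Letting $\varepsilon\to0$ proves (4). ∎

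**Proof of Theorem 1.** If $\mu$ is known on $(z,\infty)$, then $g_n=g_0$ on $[z,\infty)$. Reservation prices at costs below $c_0$ are then constant, and Proposition 1(a) applies.

Conversely, suppose the rule works at all costs below $c_0$. By Proposition 1(c), (FG$_y$) holds for all $y>z$. Take $x_0<w$ in the common interval, with $x_0>z$, and let $\omega$ be the modulus for $[x_0,w]$. Put $h=(w-x_0)/k$ and $x_j=x_0+jh$, and fix $\alpha\in(0,1)$.

For $1\le j<k$, let $\varphi_j$ be a trapezoid supported on $[x_j,x_{j+1}]$, with values in $[0,1]$ and integral $\alpha h$. Assumption S gives $f\ge\pi_j/h-\omega(2h)$ on this interval. Hence

$$\alpha\pi_j-h\,\omega(2h)\le\mu(\varphi_j)\le\pi_{j+1}.$$

Apply Lemma 2 with $\varphi_0=0$ and $\alpha_0=d_0=0$. Since $\Pi_j\ge E\pi_j$, it gives

$$\Pi_0+\alpha\Pr(x_0<X_1\le w-h)\le1+(w-x_0)\,\omega(2h).$$

Let $k\to\infty$ and $\alpha\to1$, and then let $w$ tend to the upper end of the interval. We obtain $\Pi_0\le\Pr(X_1\le x_0)=E\pi_0$. So $\mu((-\infty,x_0])$ is almost surely constant.

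This holds for every $x_0>z$ in the interval, and trivially for $x_0$ outside it. A countable dense set of such points determines $\mu$ on $(z,\infty)$. The last assertion follows because $z\to-\infty$ as $c_0\to\infty$. ∎

**Proof of Theorem 2.** By Proposition 1(c), (FG$_y$) holds for all $y$. Apply Lemma 2 to the points $a_1,\dots,a_N$. At $a_j$ use a tent function that vanishes up to $a_j$, equals one at $a_{j+1}$, and vanishes at all higher offers. Its integral is $p_{j+1}\ge p_j-D_j$. Hence $P_1+\sum_{j<N}(P_j-D_j)\le1$, which is (1) because $D_N=P_N$.

For the stated prior, $P_j=(1-\varepsilon)q_j+\varepsilon$ and $D_j=(1-\varepsilon)(q_j-q_{j+1})+\varepsilon$, with $q_{N+1}=0$. Both sides of (1) equal $(N-1)\varepsilon$.

To verify (A1) I use Efron's theorem [8], as Joag-Dev and Proschan [9] do. It implies that, for independent variables with log-concave densities, the conditional mean of each given their sum is nondecreasing in the sum.

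After observing each $a_j$ exactly $n_j$ times, the posterior density of $Z$ on the simplex is proportional to $\prod_j((1-\varepsilon)q_j+\varepsilon z_j)^{n_j}$. Each factor is log-concave on $[0,1]$. Given $Z_i=t$, the other coordinates are thus distributed as independent log-concave variables conditioned to sum to $1-t$. So $E[Z_j\mid Z_i=t]$ is nonincreasing in $t$ for $j\ne i$, and the posterior covariance of $p_i$ and $p_j$ is nonpositive.

Observing $a_i$ next therefore does not raise the predictive probability of any other offer. Hence $g_{n+1}(y)\le g_n(y)$ for all $y\ge X_{n+1}$. Taking $y=\max\{R_n,X_{n+1}\}$ gives (A1). ∎

**Proof of Theorem 3.** All constants in $O(\cdot)$ are absolute. A 1-Lipschitz density on $[0,1]$ lies between $1/2$ and $3/2$.

Let $E_S$ denote the posterior expectation after a list $S$ of offers. It is continuous in the offers and does not depend on their order. By Proposition 1(c), for $0<y\le1$ the quantity $E_SG(y)\in[0,1]$ is nonincreasing as $S$ grows, provided that $S$ lies in $[0,y]$ and has length at most $M-1$.

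Let $k$ be the largest integer with $k(2k^2)^{k^3}\le M-1$. It is of order $(\log M/\log\log M)^{1/3}$, and by enlarging $K$ we may assume $k\ge3$. Put $x_j=j/k$ and $f_j=f(x_j)$ for $1\le j\le k$.

*Step 1: a sample size at which beliefs barely move.* Let $n_t=(2k^2)^t$. Let $S_j^t$ consist of $n_t$ copies of each of $x_1,\dots,x_j$. Let $T_j^t$ be $S_j^t$ together with $k^2n_t$ further copies of $x_j$. Then $S_j^t\subseteq T_j^t\subseteq S_j^{t+1}$.

For $1\le j\le k-2$ put

$$Z_j=k^2\big(G(x_j)-2G(x_{j+1})+G(x_{j+2})\big).$$

This is a weighted average of $f$ over $[x_j,x_{j+2}]$, so it lies within $2/k$ of both $f_j$ and $f_{j+1}$. Monotonicity gives $\sum_{0\le t<k^3}|E_{T_j^t}Z_j-E_{S_j^t}Z_j|\le4k^2$. Hence for some $t<k^3$,

$$\sum_{j=1}^{k-2}|E_{T_j^t}Z_j-E_{S_j^t}Z_j|\le4.\tag{5}$$

Fix this $t$ and drop it from the notation. Let $S_0$ be the empty list.

*Step 2: approximate maxima.* Put $n=n_t$, $m=k^2n$ and $F_j=(Ef_j^m)^{1/m}$. By Minkowski's inequality, $|F_{j+1}-F_j|\le1/k$.

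After a list $S$ of at most $kn$ offers, the posterior has a density between $3^{-kn}$ and $3^{kn}$ with respect to the prior. So $E_S\max\{f_j,F_j\}^m\le2\cdot3^{kn}F_j^m$, and taking $m$-th roots yields

$$E_S(f_j-F_j)^+=O(1/k).\tag{6}$$

In the other direction,

$$E_{T_j}f_j=\frac{E_{S_j}f_j^{m+1}}{E_{S_j}f_j^m}\ge(E_{S_j}f_j^m)^{1/m}\ge3^{-1/k}F_j.$$

Thus $E_{S_j}f_{j+1}\ge F_{j+1}-O(1/k)-|E_{T_j}Z_j-E_{S_j}Z_j|$ for $1\le j\le k-2$. Summing with (5), and bounding the two end terms by one, gives

$$\sum_{j=1}^kE_{S_{j-1}}(F_j-f_j)\le O(1).\tag{7}$$

*Step 3: one posterior is nearly maximal everywhere.* For $u,v\in[1/2,3/2]$,

$$\log(v/u)\le2(v-u)+2(u-v)^+,\qquad v-u\le\tfrac32\log(v/u)+3(u-v)^+.\tag{8}$$

Let $V=\prod_jf_j^n$, so that $EV=\prod_jE_{S_{j-1}}f_j^n$. Two applications of Jensen's inequality give

$$\sum_jE_{S_k}\log f_j=\frac{E[V\log V]}{n\,EV}\ge\frac{\log EV}{n}\ge\sum_jE_{S_{j-1}}\log f_j.$$

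By (6), (7) and the first inequality in (8), the right side is at least $\sum_j\log F_j-O(1)$. By (6) and the second inequality in (8), it follows that $\sum_jE_{S_k}(F_j-f_j)\le O(1)$.

Every candidate has $\sum_jf_j=k+O(1)$, so $\sum_jF_j\le k+O(1)$. Using (6) for the empty list,

$$\sum_jE|f_j-F_j|=\sum_jE(F_j-f_j)+2\sum_jE(f_j-F_j)^+=O(1).$$

Finally, $E|f_j-Ef_j|\le2E|f_j-F_j|$, and the Lipschitz condition gives $E\int|f-Ef|=O(1/k)$. ∎

**Proof of Theorem 4.** Below, $K$ and $\kappa$ denote positive absolute constants that may change from line to line. Building a prior from independent increments of a cumulative hazard is a device from Doksum [7]. Here it is applied to the reversed hazard, cell by cell.

*Step 1: a random bump.* Let $(T_i,W_i)$ be the points of a Poisson process of unit rate on $(0,1)^2$. For $t\in[0,1]$ define

$$H(t)=\Big(\min\Big\{t,\ 1-t,\ \min_i\frac{T_i+W_i-t}{W_i}\Big\}\Big)^+ .$$

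The function $H$ is continuous, is at most $1/2$, and vanishes at $0$ and $1$.

Fix $t_0\in[0,1]$ and put $m=\int_{t_0}^1H$. Let $\tau=\min\{1,\min_i(T_i+W_i)\}$. Then $H$ vanishes after $\tau$, and $H(t)\ge\min\{t,\tau-t\}$ before it. If $\tau>t_0$, this gives $m\ge(\tau-t_0)^2/4$. In all cases, therefore,

$$\int_{t_0}^1(t-t_0)H(t)\,dt\le2m^{3/2}.\tag{9}$$

Let $\mathcal G$ be generated by the points with $T_i\le t_0$. These determine $H$ on $[0,t_0]$.

For $0<\delta\le1$ we have $\Pr(m\le\delta\mid\mathcal G)\ge\delta^2/2$. This is clear if $1-t_0\le2\delta$. Otherwise any point in $(t_0,t_0+\delta)\times(0,\delta)$ forces $m\le\delta$, and such a point exists with probability $1-e^{-\delta^2}$.

For $s\ge2$, taking $\delta=1/s$ gives $E[e^{-sm}\mid\mathcal G]\ge1/(2es^2)$. Splitting at $m=4s^{-1}\log s$ bounds the ratio below by $(4s^{-1}\log s)^{3/2}+2es^{-2}$. Since $m\le1$, we obtain for all $s\ge0$

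$$\frac{E[m^{3/2}e^{-sm}\mid\mathcal G]}{E[e^{-sm}\mid\mathcal G]}\le K(1+s)^{-5/4}.\tag{10}$$

Note also that $\int_0^1H$ has positive variance. It equals $1/4$ when there are no points, and is at most $1/8$ with positive probability.

*Step 2: the prior.* Let $N$ be a large integer. For $b\ge0$, divide the block $J_b=(1-2^{-b},1-2^{-b-1}]$ into $N8^b$ cells of length $\ell_b=16^{-b}/(2N)$. On a cell $(u,u+\ell]$ put $\lambda(u+\ell t)=\varepsilon H(t)$, using independent copies of $H$ in different cells. Let $\mu$ have distribution function and density

$$F(x)=x\,e^{-\int_x^1\lambda},\qquad f(x)=(1+x\lambda(x))\,e^{-\int_x^1\lambda}\qquad(0<x<1).$$

The density is continuous on $(0,1)$ and lies in $[1-\varepsilon,1+\varepsilon]$. It is a product of factors that each depend on one cell, so the cells remain independent under every posterior.

For a cell $\Gamma$ write $A_\Gamma(z)=\int_{\Gamma\cap(z,1)}\lambda$ and $A_\Gamma=\int_\Gamma\lambda$. Fix $y$ in a cell $\Gamma_0$ of block $b$, and fix $n+1$ offers in $(0,y]$. Let $E_n$ and $E_{n+1}$ be the posterior expectations after the first $n$ and after all $n+1$ of them. Put

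$$\ell=\ell_b,\qquad s=n\varepsilon\ell,\qquad\rho=\ell^2(1+s)^{-5/4}.$$

For $z\ge y$ we have $E_nF(z)=z\,u_n(z)v_n(z)$, where

$$u_n(z)=E_ne^{-A_{\Gamma_0}(z)},\qquad v_n(z)=\prod_{\Gamma\text{ above }\Gamma_0}E_ne^{-A_\Gamma(z)}.$$

Both factors lie in $[e^{-1},1]$. Since $G(y)=\int_y^1(1-F)$,

$$g_n(y)-g_{n+1}(y)\ge\int_y^1z\,(v_{n+1}-v_n)\,dz-\int_y^1(1-u_{n+1})\,dz.\tag{11}$$

*Step 3: the good news is small.* Let $t_0$ be the relative position of $y$ in $\Gamma_0$. The likelihood of the $n+1$ offers, as a function of the bump in $\Gamma_0$, is a $\mathcal G$-measurable factor times $e^{-(n+1)\varepsilon\ell m}$. By (9) and (10),

$$\int_y^1(1-u_{n+1})\,dz\le E_{n+1}\int_y^1A_{\Gamma_0}(z)\,dz=\varepsilon\ell^2E_{n+1}\int_{t_0}^1(t-t_0)H(t)\,dt\le K\rho.\tag{12}$$

*Step 4: the bad news is larger.* Under $E_n$, a cell $\Gamma$ above $\Gamma_0$ has its prior law reweighted by $e^{-nA_\Gamma}$. Hence $v_{n+1}(z)/v_n(z)$ is the product over these cells of

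$$r_\Gamma(z)=1+\frac{\operatorname{Cov}_n(e^{-A_\Gamma(z)},e^{-A_\Gamma})}{E_ne^{-A_\Gamma(z)}\,E_ne^{-A_\Gamma}}.$$

If $\Gamma$ lies below $z$, then $r_\Gamma(z)=1$. If it lies above $z$, then $r_\Gamma(z)\ge1+\operatorname{Var}_n(e^{-A_\Gamma})$.

Suppose $\Gamma$ contains $z$, and let $\ell'\le\ell$ be its length. The variables $1-e^{-A_\Gamma(z)}$ and $1-e^{-A_\Gamma}$ lie in $[0,A_\Gamma]$, so the covariance is at least $-(E_nA_\Gamma)^2$. By (10) with $t_0=0$, and since $m^2\le m^{3/2}$,

$$(E_nA_\Gamma)^2\le K\ell'^2(1+n\varepsilon\ell')^{-5/4}\le K\rho.$$

The last step holds because the middle expression increases in $\ell'$. So $r_\Gamma(z)\ge1-K\rho$, and $K\rho\le1/2$ once $N$ is large, because $\rho\le N^{-2}$. Combining the three cases,

$$v_{n+1}(z)-v_n(z)\ge\frac1{2e}\sum_{\Gamma\text{ above }z}\operatorname{Var}_n(e^{-A_\Gamma})-K\rho.\tag{13}$$

Let $j\ge2$ be the smallest integer with $16^j\ge s$. Then $16^j\le256(1+s)$, so $32^{-j}\ge\kappa(1+s)^{-5/4}$.

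The block $J_{b+j}$ has $2^{-b-j-1}/\ell'$ cells of length $\ell'=16^{-j}\ell$. In each of them $nA_\Gamma\le1$, so the posterior has density at least $e^{-1}$ with respect to the prior. Hence $\operatorname{Var}_n(e^{-A_\Gamma})\ge e^{-3}\operatorname{Var}(A_\Gamma)\ge\kappa\varepsilon^2\ell'^2$. For $z\in J_{b+1}$, the sum in (13) is therefore at least

$$\kappa\varepsilon^22^{-b}32^{-j}\ell\ge\kappa\varepsilon^22^{-b}\ell(1+s)^{-5/4}.$$

The block $J_{b+1}$ has length $2^{-b-2}$ and lies above both $y$ and $1/2$. Also $4^{-b}\ge16^{-b}=2N\ell$. Integrating (13) and using (11) and (12), we obtain

$$g_n(y)-g_{n+1}(y)\ge(\kappa\varepsilon^2N-K)\,\rho.$$

For large $N$ this is positive, whatever $n$, $y$ and the offers. Proposition 1(b) gives (A1′). Taking $y=R_n<1$ shows that $R_{n+1}<R_n$ whenever $B_{n+1}\le R_n$. ∎
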